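# Hardcore sampling on nearly uniform random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Schramm proved that Glauber dynamics samples a uniform independent set of $G(n,1/2)$, in Wasserstein distance, within $O(n)$ steps. We ask how far polynomial-time sampling extends when the edges remain independent but an adversary fixes each edge probability in $[\frac12-\eta,\frac12+\eta]$, where $\eta\le\frac14$.

We show that: (1) assuming randomized Gap-ETH, if $\eta^2\log n\to\infty$ (with $\eta$ nonincreasing and efficiently computable), any nontrivial Wasserstein guarantee for all such models requires time $n^{\Omega(\eta^2\log n)}$; (2) one can sample in total variation in time $n^{O(1+\eta^2\log(1/\eta)\log n)}$, without knowing the probabilities; and (3) Glauber dynamics mixes in $n^{O(1+\eta\log n)}$ steps, and for large $\eta\log n$ it can require $n^{\Omega(\eta\log n)}$ steps from the empty set, even in Wasserstein distance. So Glauber dynamics tolerates bias of order exactly $1/\log n$. Under Gap-ETH, polynomial-time algorithms tolerate bias $1/\sqrt{\log n}$, up to a factor $O(\sqrt{\log\log n})$.

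## 1 Introduction

Given a graph $G$, suppose we want to draw one of its independent sets uniformly at random. This distribution, $\mu_G$, is the *hardcore model* at fugacity $1$. A dense random graph has only $n^{O(\log n)}$ independent sets, so we can sample by listing them. The question is whether polynomial time is enough.

For $G\sim G(n,1/2)$, Ma and Schramm [MS25] showed that it is: a short run of Glauber dynamics from the empty set comes close to $\mu_G$ in Wasserstein distance. They also showed that $\mu_G$ exhibits *disorder chaos*, a property that had been proposed as evidence that sampling is hard [EAMS22]. Their analysis uses a strong regularity of $G(n,1/2)$. All small independent sets of a given size have nearly the same number of extensions, and so the greedy algorithm is nearly uniform.

A standard test of an average-case algorithm is to give an adversary some influence over the input, as in semirandom models [BS95] and smoothed analysis [ST04]. (See [MP13] for *finding* independent sets in perturbed graphs.) We let the adversary move each edge probability slightly away from $1/2$. When the bias is $o(1)$, the search problem hardly changes, and greedy still finds a set of size $(1-o(1))\log_2 n$.

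Earlier work does not say what happens to sampling. Recent algorithms for random graphs [CCC+25, Sch26, NR26] are aimed at the sparse regime. Jerrum [Jer92] and Chen, Mossel and Zadik [CMZ23] prove lower bounds for particular Markov chains on dense graphs with a planted clique, where the bias is as large as possible. Quasi-polynomial hardness from *birthday repetition* [AIM14, BKRW17, Man17, MR17] concerns worst-case optimization. On the algorithmic side, the closest work is that of Jain, Koehler and Risteski [JKR19], who approximate the free energy of dense spin systems by conditioning on a few spins. In our problem a spin is a vertex, so conditioning on each one costs a factor $n$, and the interactions are hidden from the algorithm.

In this paper we determine how much bias polynomial-time sampling can withstand. The answer is sharp for Glauber dynamics. For general algorithms it is conditional on a worst-case hypothesis, and sharp up to a factor $O(\sqrt{\log\log n})$.

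### 1.1 Results

**Definition 1.1.** Let $0<\eta\le1/4$. An array $P=(p_{uv})$, indexed by unordered pairs from $[n]$, is *$\eta$-biased* if $|p_{uv}-1/2|\le\eta$ for all pairs. In $G\sim G(P)$, each pair $uv$ is an edge independently with probability $p_{uv}$.

For example, take an arbitrary graph and resample each pair uniformly with probability $1-2\eta$.

As in [MS25], we identify sets with their indicator vectors and use the normalized Wasserstein, or transport, distance
$$W_2(\mu,\nu)^2=\min\ \mathbb E\left\|\frac{\mathbf 1_S}{\sqrt{\mathbb E|S|}}-\frac{\mathbf 1_{S'}}{\sqrt{\mathbb E|S'|}}\right\|^2 ,$$
minimized over couplings of $S\sim\mu$ and $S'\sim\nu$. This quantity is at most $2$, and we define it to be $2$ if $S'$ is always empty. A *sampler* is a randomized algorithm that outputs an independent set of $G$. We write $\nu_G$ for its output law.

Our first result is that beating the trivial bound of $2$ is hard once the bias is much larger than $1/\sqrt{\log n}$. The hypotheses it uses are recalled in Section 2.

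**Theorem 1.2 (Hardness in transport distance).** *Assume randomized Gap-ETH. For every $\varepsilon>0$ there is $c>0$ with the following property. Let $\eta=\eta(n)\le 1/4$ be nonincreasing and computable in time $\mathrm{poly}(n)$, with $\eta^2\log n\to\infty$. Then no sampler running in time $n^{c\eta^2\log n}$ satisfies*
$$\mathbb E_{G\sim G(P)}\,W_2(\mu_G,\nu_G)^2\le2-\varepsilon$$
*for all large $n$ and all $\eta$-biased $P$, even if it is given $P$.*

*Assuming only randomized ETH, there is a constant $C$ such that the same holds for time $n^{\eta^2\log n/(\log\log n)^C}$, provided $\eta^2\log n\ge(\log\log n)^C$.*

In particular, under Gap-ETH, listing all independent sets is optimal up to the constant in the exponent, even when 99% of the pairs have been resampled.

To prove this, we take a bounded-degree graph $F$ on about $\eta^2\log^2n$ nodes. We label each vertex of $G$ with about $\eta\log n$ random nodes of $F$, and make an edge slightly more likely when $F$ joins the two labels. This is a randomized graph product [BS92] with birthday parameters [AIM14]. The new difficulty is that the constraints are soft, since violating one costs only a factor $1-2\eta$. We show that $\mu_G$ nevertheless concentrates on sets that encode a nearly maximum independent set of $F$, and that any constant fraction of such a set suffices for decoding.

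Our second result shows that the quadratic dependence on $\eta$ is correct.

**Theorem 1.3 (A nearly matching algorithm).** *There is a sampler that takes $G$ and $\eta$ as input and runs in time $n^{O(1+\eta^2\log(1/\eta)\log n)}$, such that for every $\eta$-biased $P$, with high probability over $G\sim G(P)$, we have $d_{\mathrm{TV}}(\mu_G,\nu_G)=o(1)$.*

The running time is polynomial when $\eta=O(1/\sqrt{\log n\log\log n})$.

The bias can change the probability that a set is independent by a factor $e^{\Theta(\eta\log^2n)}$, so reweighting the greedy algorithm is too slow. We instead use the first $i$ vertices of a set to predict the influence of all the others. The prediction errors cost only $O(\eta^2\log^2 n/i)$ in relative entropy at step $i$. This gives a crude count of independent sets, which the method of Sinclair and Jerrum [SJ89] turns into an accurate sampler.

Glauber dynamics stops being efficient much earlier. Recall that at each step it picks a uniform vertex and, with probability $1/2$, toggles that vertex if the result is independent.

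**Theorem 1.4 (Glauber dynamics).**

*(a) For every $\eta$-biased $P$, with high probability over $G\sim G(P)$, Glauber dynamics from any initial state is within $o(1)$ of $\mu_G$ in total variation after $n^{O(1+\eta\log n)}$ steps.*

*(b) For every $\varepsilon>0$ there are $c,C>0$ such that, if $C/\log n\le\eta\le1/4$, some $\eta$-biased $P$ satisfies the following with high probability. If Glauber dynamics starts at $\emptyset$ and is stopped by any rule within $n^{c\eta\log n}$ steps, then $W_2(\mu_G,\nu_G)^2\ge2-\varepsilon$.*

### 1.2 Discussion and open problems

When $\eta=o(1)$, a sample from $\mu_G$ has size $(1+o(1))\log_2n$, by Lemma 3.2 and a first moment bound. Greedy matches this size. Theorem 1.2 therefore separates sampling from finding a solution of typical quality, and does so by a reduction from a worst-case problem.

Disorder chaos does not detect this transition. Fix any $\eta$-biased $P$, and obtain $G'$ from $G$ by resampling each pair according to $P$ with a fixed probability $s>0$. By a union bound, a given set of size $O(\log n)$ is unlikely to retain an independent subset of size $\sqrt{\log n}$. Lemma 2.1 then gives $\mathbb E W_2(\mu_G,\mu_{G'})^2\to2$. This is the argument of [MS25], and it applies equally to our easy and hard instances.

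We do not know whether the factor $\log(1/\eta)$ in Theorem 1.3 is needed. Removing it would place the threshold, under Gap-ETH, at exactly $\eta\asymp1/\sqrt{\log n}$. We also leave open whether the algorithm extends to an adversary who sets each bias after seeing the earlier edges.

### Organization

Section 2 collects notation and standard tools. Section 3 counts independent sets in $G(P)$. Sections 4, 5 and 6 prove Theorems 1.2, 1.3 and 1.4 respectively, and can be read in any order.

## 2 Preliminaries

We write $\log=\log_2$ and $L=\log n$, and take $n$ large. Relative entropy and mutual information are in nats. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly in $P$.

For $T\subseteq[n]$, let $R(T)$ be the set of vertices outside $T$ with no neighbor in $T$. Let $Z(U)$ be the number of independent sets in $G[U]$. Put
$$J_{uv}=\ln\big(2(1-p_{uv})\big),\qquad J_{uu}=0 .$$
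For $u\ne v$ we have $|J_{uv}|\le4\eta$ and $|J_{uv}-(1-2p_{uv})|\le4\eta^2$.

Let $\mathrm{ov}(\mu,\nu)$ be the maximum of $\mathbb E|S\cap S'|$ over couplings of $\mu$ and $\nu$.

**Lemma 2.1.** *If $\mathbb E_\mu|S|\ge L/4$, then $W_2(\mu,\nu)^2\ge2-4\sqrt{\mathrm{ov}(\mu,\nu)/L}$.*

*Proof.* Expanding the square gives $W_2^2=2-2\,\mathrm{ov}/\sqrt{\mathbb E|S|\,\mathbb E|S'|}$. Now use $\mathbb E|S'|\ge\mathrm{ov}$. ∎

**Fact 2.2.**

(a) (Chernoff.) A sum $X$ of independent $[0,1]$-valued variables satisfies $\Pr[|X-\mathbb EX|\ge\mathbb EX/3]\le2e^{-\mathbb EX/27}$.

(b) ([Hoe63].) A sum $X$ of $i$ draws without replacement from a list of numbers in $[-b,b]$ satisfies $\mathbb Ee^{X-\mathbb EX}\le e^{ib^2/2}$.

(c) ([Ver18, Corollary 4.4.8].) There is an absolute constant $C_0$ such that a symmetric $w\times w$ matrix with zero diagonal, and with independent centered entries in $[-4,4]$ above the diagonal, has operator norm at most $C_0\sqrt w$ with probability at least $1-4e^{-w}$.

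Next, let $\pi$ be a distribution on $m$-element sets. Let $T$ be a subset of a set in its support, with $|T|\le m-2$. The *link* of $T$ is the weighted graph in which a pair $uv$ outside $T$ has weight $\pi(\{S:S\supseteq T\cup\{u,v\}\})$, with isolated vertices discarded.

**Fact 2.3** ([Opp18] and [AL20]). *Suppose all links are connected, and for $|T|=m-2$ the random walk on the link of $T$ has second eigenvalue at most $1/(2m)$. Let $S\sim\pi$, and let $S^-$ be $S$ with a uniform element removed. Then every function $f$ satisfies*
$$\mathrm{Var}\,f(S)\le3m\,\mathbb E\,\mathrm{Var}(f(S)\mid S^-).$$

Indeed, [Opp18] bounds the second eigenvalue of every link by $1/m$. Then [AL20] gives the down-up walk a spectral gap of at least $\frac1m(1-\frac1m)^{m-1}$.

*Randomized ETH* asserts that randomized algorithms for 3-SAT on $N$ variables need time $2^{\Omega(N)}$. *Randomized Gap-ETH* [Din16, MR17] asserts the same for formulas with $O(N)$ clauses that are either satisfiable or have a constant fraction of clauses violated by every assignment. We use the following standard consequences. They follow from the linear-size reductions of [PY91] and, for ETH, from sparsification and the quasi-linear PCP of [Din07].

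**Fact 2.4.** *Consider the problem of finding, with probability at least $2/3$, an independent set of size at least $(1-\gamma)\alpha(F)$ in an $N$-node graph $F$ of maximum degree at most $\Delta$. Here $\alpha(F)$ is the independence number.*

*Under randomized Gap-ETH, there are constants $\Delta\ge1$, $\gamma\in(0,1)$ and $c_1>0$ for which this cannot be done in time $O(2^{c_1N})$. Under randomized ETH, the same holds for time $O(2^{N/(\log N)^{C_1}})$, for some constant $C_1$.*

## 3 Independent sets in a biased random graph

Throughout this section, $P$ is $\eta$-biased and $G\sim G(P)$. We begin with an upper bound in the style of Kleitman and Winston [KW82].

**Lemma 3.1.** *W.h.p., every independent set has size less than $100L$, and every $U\subseteq[n]$ satisfies $Z(U)\le\exp\big(O(L+\ln^2(2+|U|))\big)$.*

*Proof.* By Hoeffding's inequality, a fixed $w$-set spans fewer than $\frac18\binom w2$ edges with probability at most $e^{-w(w-1)/64}$. By a union bound, w.h.p. this happens for no set with $w\ge100L$. This proves the first claim.

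It also shows that every such $w$-set contains a vertex with at least $(w-1)/8$ neighbors in the set. Let $z(w)=\max_{|U|\le w}Z(U)$. Branching on that vertex gives $z(w)\le z(w-1)+z(7w/8)$ for $w\ge100L$. Hence $z(w)\le2^{100L}+w\,z(7w/8)$. Iterating $O(\ln w)$ times proves the second claim. ∎

For lower bounds, define
$$M_k(y,q)=\frac{y^kq^{\binom k2}}{k!},\qquad M(y,q)=\max_kM_k(y,q).$$

**Lemma 3.2.** *Let $\sqrt n\le y\le n$ and $1/4\le q\le1/2$, and let $k_0$ be the largest integer with $yq^{k_0}\ge L^4$. Fix a set $U$ with $|U|\ge y/2$ in which every pair is a non-edge with probability at least $q$. Then w.h.p.*
$$|R(T)\cap U|\ge yq^{|T|}/4\quad\text{for all }T\subseteq U\text{ with }|T|\le k_0 .$$
*Moreover $M_{k_0}(y,q)\ge e^{-O(L)}M(y,q)$, and so w.h.p. $Z(U)\ge e^{-O(L)}M(y,q)$.*

*Proof.* The count $|R(T)\cap U|$ is a sum of independent indicators with mean at least $\frac38yq^{|T|}\ge\frac38L^4$. Since $k_0\le L$, there are at most $2n^L$ sets $T$. The first claim follows from Fact 2.2(a). Building sets one vertex at a time then gives $Z(U)\ge4^{-k_0}M_{k_0}$.

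The ratio $M_{k+1}/M_k=yq^k/(k+1)$ is at least $1$ for $k\le k_0$. For $k=k_0+i$ it is at most $4L^42^{-i}$. Thus $M/M_{k_0}\le e^{O(\ln^2L)}$. ∎

**Corollary 3.3.** *If $k\le L$ and every independent set $T$ of size at most $k$ has $|R(T)|\ge L^4/4$, then $\mu_G(|S|\le k)=o(1)$. In particular, w.h.p. $\mu_G(|S|\le L/3)=o(1)$ and $\mathbb E_{\mu_G}|S|\ge L/4$.*

*Proof.* For $j\le k$, independent $(j+1)$-sets outnumber independent $j$-sets by a factor of at least $L^4/(4(j+1))$. For the last claim, apply Lemma 3.2 with $y=n$ and $q=1/4$. ∎

The upper bounds in Sections 5 and 6 need finer information. For a symmetric matrix $A$ indexed by $U$, define
$$Y_r(A)=\mathbb E\exp\Big(\sum_{i<j}A(x_i,x_j)\Big),$$
where $x_1,\dots,x_r$ are independent and uniform on $U$.

Assume for the rest of this section that $\eta\le1/200$. Set $K=e^{32\eta L}L^4$, and let $m$ be the largest integer with $n2^{-m}\ge4e^{4\eta L}K$. Then $L/2\le m\le L$.

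**Lemma 3.4.** *W.h.p. the following hold for every $T\subseteq[n]$ of size $j\le m$, where $U=R(T)$ and $r=m-j$.*

*(a) $\frac14n2^{-j}e^{-4\eta L}\le|U|\le2n2^{-j}e^{4\eta L}$. In particular, $|U|\ge2^rK$.*

*(b) The two matrices on $U$ with zero diagonal and off-diagonal entries*
$$\mathbf 1[uv\notin G]-(1-p_{uv})\qquad\text{and}\qquad\frac{\mathbf 1[uv\notin G]}{1-p_{uv}}-1$$
*have operator norm at most $C_0\sqrt{|U|}$.*

*(c) The number $\mathrm{ext}(T)$ of ordered independent $r$-sets in $G[U]$ is within a factor $2^r$ of $|U|^r2^{-\binom r2}Y_r(J_U)$, where $J_U$ is the restriction of $J$ to $U$.*

*Proof.* We show that each claim fails for a fixed $T$ with probability $e^{-\Omega(L^4)}$. A union bound over $T$ then finishes the proof.

Vertices outside $T$ lie in $U$ independently, each with probability between $2^{-j}e^{-4\eta L}$ and $2^{-j}e^{4\eta L}$. So (a) follows from Fact 2.2(a).

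Now condition on the pairs that meet $T$, and suppose (a) holds. This fixes $U$ and leaves the pairs inside $U$ independent. Claim (b) follows from Fact 2.2(c).

For (c), define $\Phi$ on sequences $x\in U^i$, with repetitions allowed. Set $\Phi(x)=1$ if $i=r$, and for $i<r$ set
$$\Phi(x)=\sum_{v\in U}\rho(x,v)\Phi(xv),\qquad\rho(x,v)=2^{-i}\exp\Big(\sum_{a\le i}J(x_a,v)\Big)\le1 .$$
Unrolling the recursion gives $\Phi(\emptyset)=|U|^r2^{-\binom r2}Y_r(J_U)$. It also gives $\Phi(xv)\le e^{8\eta(r-i-1)}\Phi(xv')$ for all $v,v'$. Since $\rho(x,v)\ge2^{-i}e^{-4\eta i}$,
$$\Phi(x)\ge|U|2^{-r}e^{-8\eta L}\max_v\Phi(xv)\ge L^4\max_v\Phi(xv).\tag{1}$$

Suppose $x$ has distinct entries, and let $X=\sum_{v\in U\cap R(x)}\Phi(xv)$. Vertices $v\notin x$ lie in $R(x)$ independently, with probabilities $\rho(x,v)$. By (1), the omitted terms $v\in x$ are negligible:
$$(1-L^{-3})\Phi(x)\le\mathbb EX\le\Phi(x).$$
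By (1) and Fact 2.2(a), $X$ is within a factor $2$ of $\Phi(x)$ except with probability $e^{-\Omega(L^4)}$. Take a union bound over $x$. By backward induction, each independent sequence $x$ of length $i$ has a number of completions within a factor $2^{r-i}$ of $\Phi(x)$. ∎

When $|T|=m$, part (a) gives $|R(T)|\le16e^{40\eta L}L^4$. By Lemma 3.1, w.h.p. every independent $m$-set therefore has at most
$$B:=\exp\big(C_2(L+\eta^2L^2)\big)\tag{2}$$
independent supersets, where $C_2$ is an absolute constant.

## 4 Sampling in transport distance is hard above bias $1/\sqrt{\log n}$

In this section we prove Theorem 1.2. Let $\Delta$ and $\gamma$ be as in Fact 2.4. Let $F$ be a graph on $N$ nodes with maximum degree at most $\Delta$, and put $\ell=\lceil\sqrt N\rceil$, so that $N\le\ell^2\le4N$. We say *nodes* for $F$ and *vertices* for $G$.

### 4.1 The reduction

A *label* is an element of $V(F)^\ell$. Two labels *clash* if an entry of one is adjacent in $F$ to an entry of the other. Give each vertex of $[n]$ an independent uniform label, and set
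$$p_{uv}=\tfrac12+\eta\cdot\mathbf 1[\text{the labels of }u\text{ and }v\text{ clash}].$$

For an indexed family $X$ of labels, let $\mathrm{cl}(X)$ be the number of clashing pairs. Given an integer $h$, call a node *popular* in $X$ if it occurs in at least $h$ of the labels. Let $I(X)$ be the set of popular nodes that have no popular neighbor. This set is always independent in $F$. Define
$$\mathrm{val}(X)=\max_{X'\subseteq X}|I(X')|/N .$$
We apply this notation to sets of vertices through their labels.

The next lemma bounds the total weight of families that do not decode to a large independent set. We prove it in Section 4.2. Let $b_0=(1-\gamma)/(\Delta+1)$.

**Lemma 4.1.** *For $\delta\in(0,1)$, set*
$$\theta=\frac\delta{600},\qquad A=\frac{4\Delta}{b_0}+\ln\frac1{\theta b_0},\qquad\kappa=\frac\delta{6A^2},\qquad h=\Big\lceil\frac A\eta\Big\rceil .$$
*Suppose $1200/(b_0\delta)\le\ell\le\kappa\eta L$. If $X$ consists of $k\le100L$ independent uniform labels and $b\in[b_0,1]$, then*
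$$\mathbb E\big[(1-2\eta)^{\mathrm{cl}(X)}\,\mathbf 1[\mathrm{val}(X)\le b]\big]\le b^{\ell k}e^{\delta\ell L}.$$

**Proposition 4.2.** *Fix $\sigma\in(0,1)$, and take $\delta=\gamma\sigma/4$ in Lemma 4.1. Suppose $N\to\infty$ and $\ell\le\kappa\eta L$. Then w.h.p. over the labels, $G\sim G(P)$ and $S\sim\mu_G$, every $S'\subseteq S$ with $|S'|\ge\sigma L$ has $\mathrm{val}(S')>(1-\gamma)\alpha(F)/N$.*

*Proof.* Let $a=\alpha(F)/N\ge1/(\Delta+1)$ and $y=na^\ell$. The choice of $\kappa$ ensures $y\ge\sqrt n$.

Fix a maximum independent set of $F$, and let $U$ consist of the vertices whose labels have all entries in it. W.h.p. $|U|\ge y/2$. No two labels in $U$ clash, so Lemma 3.2 gives, w.h.p.,
$$Z([n])\ge e^{-O(L)}M(y,\tfrac12).\tag{3}$$

Call a vertex set *bad* if it has a subset $S'$ with $|S'|\ge\sigma L$ and $\mathrm{val}(S')\le(1-\gamma)a$. Given the labels, a $k$-set $S$ is independent with probability $2^{-\binom k2}(1-2\eta)^{\mathrm{cl}(S)}$. For each $S'\subseteq S$ we have $\mathrm{cl}(S)\ge\mathrm{cl}(S')+\mathrm{cl}(S\setminus S')$, and the two parts have independent labels.

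Apply Lemma 4.1 to $S'$ with $b=(1-\gamma)a$. Apply it to $S\setminus S'$ with $b=a$, where the indicator is always $1$. For $k\le100L$, the expected number of bad independent $k$-sets is then at most
$$\frac{n^k}{k!}2^{-\binom k2}\cdot2^k\cdot a^{\ell k}(1-\gamma)^{\sigma\ell L}e^{2\delta\ell L}\le2^kM_k(y,\tfrac12)\,e^{-\gamma\sigma\ell L/2}.$$
By Markov's inequality, Lemma 3.1 and (3), w.h.p. the bad sets have $\mu_G$-measure at most $e^{O(L)-\gamma\sigma\ell L/2}$. This tends to $0$ because $\ell\to\infty$. ∎

*Proof of Theorem 1.2.* We may assume $\varepsilon\le1$. Suppose such a sampler exists. Set $\sigma=\varepsilon^2/40$, and take $\kappa$ and $h$ as in Proposition 4.2.

Given $F$, choose the least integer $L$ with $\kappa\eta(2^L)L\ge\ell$, and let $n=2^L$. Since $\eta$ is nonincreasing, minimality gives $\kappa\eta L\le2\ell$. Therefore
$$\eta^2L^2\le16N/\kappa^2.\tag{4}$$
Draw the labels and $G$, and run the sampler to obtain $\tilde S$. If $|\tilde S|\le100L$, compute $I(X)$ for every $X\subseteq\tilde S$ and return the largest. Apart from the sampler, this takes time $n^{O(1)}$.

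Let $\mathcal G$ be the event that the conclusions of Lemma 3.1 and Corollary 3.3 hold. The sampler's guarantee, Lemma 2.1 and Jensen's inequality give
$$\varepsilon-o(1)\le4\sqrt{\mathbb E[\mathbf 1_{\mathcal G}\,\mathrm{ov}(\mu_G,\nu_G)]/L}.$$
Couple $\tilde S$ optimally with $S\sim\mu_G$. Then $\mathbb E[\mathbf 1_{\mathcal G}|S\cap\tilde S|]\ge2\sigma L$. On $\mathcal G$ the intersection has size at most $100L$. So with probability at least $\sigma/100$, both $\mathcal G$ and $|S\cap\tilde S|\ge\sigma L$ hold.

Apply Proposition 4.2 with $S'=S\cap\tilde S$. With probability at least $\sigma/100-o(1)$, we return an independent set of $F$ larger than $(1-\gamma)\alpha(F)$. A constant number of repetitions raises this probability to $2/3$.

The total time is $2^{O(L)}+O(2^{c\eta^2L^2})$. By (4) and $\eta^2L\to\infty$, we have $L=o(N)$. Taking $c=c_1\kappa^2/16$ therefore contradicts Fact 2.4.

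Under the assumptions of the ETH statement, the time is $2^{O(\eta^2L^2/(\log L)^C)}$. By (4) and $N\le L^2$, this is $2^{O_\varepsilon(N/(\log N)^C)}$. Taking $C=C_1+1$ gives the contradiction. ∎

### 4.2 Labels with few clashes are predictable

*Proof of Lemma 4.1.* Reveal the labels $x_1,\dots,x_k$ in order, one entry at a time. Before each entry we will name a set of candidates for it. Let $c_i$ be the number of earlier labels that clash with $x_i$, so that $\sum_ic_i=\mathrm{cl}(X)$.

Suppose we are about to reveal an entry of $x_i$. Let $D$ be the set of earlier labels that clash with the part of $x_i$ seen so far. For a node $z$, let $E(z)$ be the set of earlier labels that contain a neighbor of $z$. The candidate set $\mathcal C$ consists of:

- the nodes of $I(x_1,\dots,x_{i-1})$;
- the nodes $z$ with $|E(z)\cap D|\ge h/2$;
- the entries of $x_i$ already revealed.

Each label lies in $E(z)$ for at most $\ell\Delta$ nodes $z$, and $|D|\le c_i$. So if $\mathrm{val}(X)\le b$, then
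$$|\mathcal C|\le bN+2c_i\ell\Delta/h+\ell.\tag{5}$$

Call the entry $z$ a *surprise* if $z\notin\mathcal C$. There are two kinds.

First, $z$ may be unpopular among the earlier labels. Since $z$ is new to $x_i$, the number of labels containing it goes up. This happens at most $h$ times for each node.

Second, $z$ may be popular. Then it has a popular neighbor, so $|E(z)|\ge h$. Since $|E(z)\cap D|<h/2$, revealing $z$ adds more than $h/2$ labels to $D$. This happens at most $2c_i/h$ times within $x_i$. In total,
$$\#\{\text{surprises}\}\le Nh+2\,\mathrm{cl}(X)/h.\tag{6}$$

Give each entry a score $\varphi$, equal to $\theta$ for a surprise and to $(1-\theta)/\max(b,|\mathcal C|/N)$ otherwise. Given the past, each score has mean at most $1$. Hence $\mathbb E\prod\varphi\le1$.

If $\mathrm{val}(X)\le b$, then (5) shows that each entry of $x_i$ has
$$\varphi\ge\frac{1-\theta}b\exp\Big(-\frac{2c_i\ell\Delta/h+\ell}{b_0N}\Big)(\theta b_0)^{\mathbf 1[\text{surprise}]}.$$
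Multiply these bounds, and use (6) and $\ell^2\le4N$:
$$\prod\varphi\ge b^{-\ell k}\exp\Big(-2\theta\ell k-\frac{4k}{b_0}-ANh-\frac{2A}h\,\mathrm{cl}(X)\Big).$$
Each of $2\theta\ell k$, $4k/b_0$ and $ANh$ is at most $\delta\ell L/3$. For the last of these, use $ANh\le2A^2\ell^2/\eta\le2A^2\kappa\ell L$. Also $e^{-2A/h}\ge e^{-2\eta}\ge1-2\eta$. So on the event $\mathrm{val}(X)\le b$,
$$\prod\varphi\ge b^{-\ell k}e^{-\delta\ell L}(1-2\eta)^{\mathrm{cl}(X)}.$$
Taking expectations proves the lemma. ∎

## 5 Crude counting gives a nearly optimal sampler

In this section we prove Theorem 1.3. If $\eta>1/200$, we list all independent sets of size less than $100L$, which suffices by Lemma 3.1. So assume $\eta\le1/200$, take $m$ as in Section 3, and put
$$\Lambda=L+\eta^2L^2\ln(1/\eta).$$
Our time budget is $e^{O(\Lambda)}$. All numerical calculations are made with $\mathrm{poly}(n)$ bits of precision, and we suppress the negligible rounding errors.

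### 5.1 Estimating $Y_r$

Let $A$ be a symmetric matrix on a finite set $U$, with entries in $[-\beta,\beta]$, where $\beta\le1/6$. For $r\ge2$, let $\pi$ be the exchangeable distribution on $U^r$ given by
$$\pi(x)\propto\exp\Big(\sum_{i<j}A(x_i,x_j)\Big).$$
We compare $\pi$ with a distribution $Q$ that is easy to sample. Under $Q$, the law $Q_0$ of $x_1$ is uniform. For $i\ge1$, the conditional law of $x_{i+1}$ is
$$Q_i(v\mid x_{\le i})\propto\exp\Big(\frac{r-1}i\sum_{j\le i}A(x_j,v)\Big).$$

**Lemma 5.1.** *For $0\le i<r$, let*
$$D_i=\mathbb E_{x\sim\pi}\,\mathrm{KL}\big(\pi(x_{i+1}=\cdot\mid(x_j)_{j\ne i+1})\ \big\|\ Q_i(\cdot\mid x_{\le i})\big).$$
*Then $D_i\le2\beta r$, and $D_i\le\beta^2r^2/(2i)$ for $i\ge1$.*

*Proof.* The first distribution is $\pi_g\propto e^g$, where $g(v)=\sum_{j\ne i+1}A(x_j,v)$. Its atoms are at most $e^{2\beta r}/|U|$, which settles the case $i=0$.

For $i\ge1$, let $\hat g$ be the exponent defining $Q_i$. Then
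$$\mathrm{KL}(\pi_g\|Q_i)=\mathbb E_{v\sim\pi_g}[g(v)-\hat g(v)]+\ln\mathbb E_{v\sim\pi_g}e^{\hat g(v)-g(v)}.$$
Condition on the multiset $\{x_j:j\ne i+1\}$. This fixes $g$. By exchangeability, $x_1,\dots,x_i$ are drawn from the multiset without replacement. Hence $\mathbb E\hat g(v)=g(v)$, and the first term has mean zero.

The second term is at most $2\beta r$. By Jensen's inequality and Fact 2.2(b), its mean is also at most $\beta^2r^2/(2i)$. ∎

The chain rule gives
$$D_i=I(x_{i+1};x_{i+2},\dots,x_r\mid x_{\le i})+\mathbb E\,\mathrm{KL}\big(\pi(x_{i+1}=\cdot\mid x_{\le i})\,\big\|\,Q_i\big).\tag{7}$$
Both terms are nonnegative, and we use each of them once. The second controls importance sampling, as in [CD18].

**Lemma 5.2.** *Let $H=1+\beta r+\beta^2r^2\ln(1/\beta)$. Given $A$, one can estimate $Y_r(A)$ within a factor $e^{O(H)}$, with probability at least $3/4$, in time $e^{O(H)}\mathrm{poly}(|U|,r)$.*

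*Proof.* By (7) and Lemma 5.1,
$$\mathrm{KL}(\pi\|Q)\le\sum_iD_i\le H':=2\beta r(\lceil\beta r\rceil+1)+\tfrac12\beta^2r^2\ln(1/\beta).$$
Write $w=\pi/Q$. We have $\pi(w<1/4)\le1/4$. Also $\mathbb E_\pi\max(\ln w,0)\le H'+1$, so $\pi(w>e^{4(H'+1)})\le1/4$. Consequently
$$Q(w\ge1/4)\ge\tfrac12e^{-4(H'+1)}.$$

The quantity
$$Y_r(A)\,w(x)=\frac{|U|^{-r}\exp\big(\sum_{i<j}A(x_i,x_j)\big)}{Q(x)}$$
can be computed from $x$. Return its maximum over $t=\lceil6e^{4(H'+1)}\rceil$ samples from $Q$. The result is below $Y_r(A)/4$ with probability at most $e^{-3}$. Since $\mathbb E_Qw=1$, it is above $10t\,Y_r(A)$ with probability at most $1/10$. ∎

The first term of (7) shows that it is enough to know $A$ in operator norm. The argument is a form of correlation rounding [BRS11, JKR19].

**Lemma 5.3.** *If $A$ and $A'$ are symmetric with entries in $[-\beta,\beta]$, then*
$$|\ln Y_r(A)-\ln Y_r(A')|\le1+4\beta^2r^2+r^2e^{2\beta r}\|A-A'\|/|U| .$$

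*Proof.* For $r\le3$ the left side is at most $6\beta\le1$. Otherwise take $i=\lfloor r/2\rfloor$ in (7). The mutual information there is at most $2\beta^2r$. By the chain rule, it is a sum of $r-i-1\ge r/4$ conditional mutual informations between two coordinates. By exchangeability, there is a tuple $\xi$ of coordinates other than $x_1,x_2$ such that
$$I(x_1;x_2\mid\xi)\le8\beta^2 .$$

Given $\xi$, the coordinates $x_1$ and $x_2$ have a common law $\pi_\xi$. It is a mixture of the laws $\pi_g$ above, so $\|\pi_\xi\|_2^2\le e^{2\beta r}/|U|$. By Pinsker's inequality, their joint conditional law has expected $\ell_1$-distance at most $4\beta$ from $\pi_\xi\otimes\pi_\xi$. Therefore
$$\big|\mathbb E_\pi(A'-A)(x_1,x_2)\big|\le8\beta^2+e^{2\beta r}\|A-A'\|/|U| .$$
Jensen's inequality gives
$$\ln Y_r(A')-\ln Y_r(A)\ge\binom r2\mathbb E_\pi(A'-A)(x_1,x_2).$$
Exchanging $A$ and $A'$ completes the proof. ∎

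### 5.2 From counting to sampling

*Proof of Theorem 1.3.* Assume the conclusions of Lemmas 3.1 and 3.4.

*Estimating $\mathrm{ext}(T)$.* Let $T$ be independent with $|T|\le m$, and put $U=R(T)$ and $r=m-|T|$. For $r\le1$ we count exactly.

For $r\ge2$, let $\Sigma$ be the matrix on $U$ with $+1$ on non-edges, $-1$ on edges and zero diagonal. Let $\bar\Sigma$ have off-diagonal entries $1-2p_{uv}$ and zero diagonal. Lemma 3.4(b) gives $\|\Sigma-\bar\Sigma\|\le2C_0\sqrt{|U|}$.

By convex programming, find a symmetric $A$ with entries in $[-2\eta,2\eta]$ that minimizes $\|\Sigma-A\|$ up to additive error $1$. This uses only $G$ and $\eta$. Since $\bar\Sigma$ is feasible, $\|A-\bar\Sigma\|=O(\sqrt{|U|})$.

Apply Lemma 5.3 to $A$ and $\bar\Sigma$ with $\beta=2\eta$, using $|U|\ge K$. The entries of $J_U-\bar\Sigma$ have absolute value at most $4\eta^2$, so we obtain
$$|\ln Y_r(A)-\ln Y_r(J_U)|=O(1+\eta^2L^2).$$
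Lemmas 3.4(c) and 5.2 now give an estimate $\widehat{\mathrm{ext}}(T)$ within a factor $\Gamma=e^{O(\Lambda)}$ of $\mathrm{ext}(T)$, in time $e^{O(\Lambda)}$.

Taking the median of $O(L^2)$ runs reduces the failure probability to $n^{-3L}$. We compute each estimate when it is first needed and store it. For the analysis, we may regard all estimates as drawn in advance, and w.h.p. all of them are accurate.

*Sampling an $m$-set.* We follow [SJ89]. Consider the prefix tree of ordered independent sets of size at most $m$. Give the edge from $T$ to its parent the weight $\widehat{\mathrm{ext}}(T)$, and run the lazy weighted random walk.

Every leaf edge has weight $1$, and the edges at each level have total weight at most $\Gamma\,\mathrm{ext}(\emptyset)$. So the stationary law is uniform on the leaves and gives them total mass at least $1/(2m\Gamma)$.

The weighted degrees in the subtree of a non-root node $T$ sum to at most
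$$2m\Gamma\,\mathrm{ext}(T)\le2m\Gamma^2\,\widehat{\mathrm{ext}}(T).$$
Paths in the tree have length at most $2m$. The canonical paths bound therefore gives a spectral gap of at least $1/(8m^2\Gamma^2)$. The smallest stationary probability is at least $1/(2m\Gamma^2n^m)$, and each step needs at most $n+1$ estimates. So for any constant $C$, we reach total variation error $e^{-C\Lambda}$ in time $e^{O(\Lambda)}$.

*Completing the set.* A *trial* runs this walk from the root, and fails unless it ends at a leaf $T$. It then lists the independent supersets of $T$, of which there are at most $B$ by (2). It outputs each superset $S$ with probability $1/\big(B\binom{|S|}m\big)$, and fails with the remaining probability.

If the walk were exactly stationary, a trial would output all independent sets of size at least $m$ with equal probability. It would succeed with probability at least $1/(2m\Gamma B)=e^{-O(\Lambda)}$. We run $\lceil2nm\Gamma B\rceil$ trials and return the first success, or $\emptyset$ if there is none. For large enough $C$, the output is within $o(1)$ of $\mu_G$ conditioned on $|S|\ge m$.

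Finally, $\mu_G(|S|<m)=o(1)$ by Lemma 3.4(a) and Corollary 3.3. To make the time bound hold on all inputs, we return $\emptyset$ if the budget is exceeded. ∎

## 6 Glauber dynamics tolerates bias $1/\log n$ and no more

In this section we prove Theorem 1.4. Every allowed insertion or deletion has transition probability $1/(2n)$, so the transition matrix is symmetric and lazy.

### 6.1 The upper bound

*Proof of Theorem 1.4(a).* For a function $f$ on independent sets, let
$$\mathcal E(f)=\sum_S\sum_{u\in S}\big(f(S)-f(S\setminus u)\big)^2 .$$
The Dirichlet form of the chain is $\mathcal E(f)/(2nZ([n]))$. W.h.p. $\ln Z([n])=O(L^2)$. By the spectral gap bound on mixing, it suffices to show that for every $f$ there is a number $\bar f$ with
$$\sum_S(f(S)-\bar f)^2\le e^{O(L+\eta L^2)}\,\mathcal E(f).\tag{8}$$

If $\eta>1/200$, take $\bar f=f(\emptyset)$ and join each set to $\emptyset$ by deletions. Cauchy–Schwarz bounds the left side by $100L\,Z([n])\,\mathcal E(f)$, which is enough. So assume $\eta\le1/200$, together with the conclusions of Lemmas 3.1 and 3.4.

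We first reweight the independent $m$-sets to cancel the bias. Let
$$\pi(S)\propto\exp\Big(-\sum_{\{u,v\}\subseteq S}J_{uv}\Big).$$
We check the hypotheses of Fact 2.3. By Lemma 3.4(a), every smaller independent set extends to size $m$, so the link of $T$ has vertex set $R(T)$. Any two vertices $u,v$ of the link have a common neighbor in it, because $R(T\cup\{u,v\})\ne\emptyset$. Thus all links are connected.

Now let $|T|=m-2$ and $U=R(T)$. Up to scaling, the link has weights $d_ud_vC_{uv}$, where
$$d_u=\exp\Big(-\sum_{t\in T}J_{tu}\Big),\qquad C_{uv}=\frac{\mathbf 1[uv\notin G]}{1-p_{uv}},\qquad C_{uu}=0 .$$
By Lemma 3.4(b), $C$ differs from the all-ones matrix by $O(\sqrt{|U|})$ in operator norm. By Lemma 3.4(a), the weighted degree of $u$ satisfies
$$\deg(u)\ge d_ue^{-4\eta L}|R(T\cup u)|\ge d_u^2\,e^{-16\eta L}|U|/16 .$$
So the normalized adjacency matrix of the link differs from a rank-one matrix by
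$$O\big(e^{16\eta L}/\sqrt{|U|}\big)=O(L^{-2})$$
in operator norm. Its second eigenvalue is therefore at most $1/(2m)$.

Fact 2.3 now gives $\mathrm{Var}_\pi f\le3m\,\mathbb E(f(S)-f(S^-))^2$. Any two atoms of $\pi$ are within a factor $e^{4\eta L^2}$. With $\bar f=\mathbb E_\pi f$, it follows that
$$\sum_{|S|=m}(f(S)-\bar f)^2\le3e^{4\eta L^2}\mathcal E(f).$$

Join every independent set to an independent $m$-set by a path that uses only insertions or only deletions. The paths have length at most $100L$. By (2), each endpoint and each transition is used by at most $B+2^m$ paths. Cauchy–Schwarz gives
$$\sum_S(f(S)-\bar f)^2\le2(B+2^m)\big(100L+3e^{4\eta L^2}\big)\mathcal E(f),$$
which is (8). ∎

### 6.2 The lower bound

We plant a slightly sparser block that dominates $\mu_G$. The bottleneck is the size of the intersection with this block, as in the planted clique analysis of [CMZ23].

*Proof of Theorem 1.4(b).* Set
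$$\sigma=\min(\varepsilon^2/48,\ 1/20),\qquad j_0=\lceil\sigma L\rceil,\qquad q=\tfrac12-\eta,\qquad\beta=-\ln(1-2\eta)\in[2\eta,\ln2].$$
Fix a set $V_0$ of $\lfloor e^{-\beta j_0}n\rfloor\ge\sqrt n$ vertices. Let $p_{uv}=1/2$ for pairs inside $V_0$, and $p_{uv}=1/2+\eta$ for all other pairs.

Assume the conclusions of Lemma 3.1 and Corollary 3.3. Also assume those of Lemma 3.2 for $(U,y,q)=([n],n,q)$ and for $(V_0,|V_0|,\frac12)$. The constants in $O(L)$ below are absolute, and we choose $C$ large in terms of $\sigma$.

*A typical independent set lies mostly in $V_0$.* Consider a $k$-set with $i$ vertices outside $V_0$. At least $i(k-1)/2$ of its pairs are not inside $V_0$. So the expected number of such independent sets is at most
$$2^kM_k(|V_0|,\tfrac12)\big(2e^{\beta j_0}e^{-\beta(k-1)/2}\big)^i .$$
For $L/3\le k\le100L$ and $i\ge\sigma L$, this is at most $e^{O(L)-\beta\sigma L^2/10}M(|V_0|,\frac12)$. On the other hand, $Z(V_0)\ge e^{-O(L)}M(|V_0|,\frac12)$. By Markov's inequality, w.h.p.
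$$\mu_G(|S\setminus V_0|\ge\sigma L)=o(1).\tag{9}$$

*The chain stays mostly outside $V_0$.* Let $\partial_k$ be the family of independent $k$-sets with exactly $j_0$ vertices in $V_0$, and let $\partial=\bigcup_k\partial_k$. Then
$$\mathbb E|\partial_k|\le2^kM_k(n,q)\,e^{-\beta j_0^2+\beta\binom{j_0}2}.$$
So w.h.p., for all $k\le100L$,
$$|\partial_k|\le e^{O(L)-\beta j_0^2/2}M_k(n,q).\tag{10}$$

Let $k_0$ be as in Lemma 3.2 with parameters $(n,q)$. Each *move* of the chain, meaning a step that changes the state, is uniform among the available insertions and deletions. A set of size $j\le k_0$ has at least $nq^j/4\ge L^4/4$ insertions and at most $L$ deletions. Hence, as in [MS25], the first $k_0$ moves are all insertions with probability $1-o(1)$.

For $j\le k_0$, the probability that the first $j$ moves are insertions producing a given set is at most
$$j!\prod_{i<j}\frac4{nq^i}=\frac{4^j}{M_j(n,q)}.$$
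By (10), these insertions meet $\partial$ with probability $o(1)$.

Restrict to the event that the first $k_0$ moves are insertions. The resulting sub-probability law has atoms at most
$$4^{k_0}/M_{k_0}(n,q)\le e^{O(L)}/M(n,q).$$
A symmetric transition matrix cannot increase the largest atom. By the strong Markov property and (10), after any fixed number of further steps the mass on $\partial$ is at most $e^{O(L)-\beta j_0^2/2}$.

Take a union bound over $e^{\beta j_0^2/4}\ge n^{\sigma^2\eta L/2}$ steps. With probability $1-o(1)$, the chain avoids $\partial$ throughout. Its output $\tilde S$ then has $|\tilde S\cap V_0|<j_0$, whatever the stopping rule.

*Conclusion.* Under any coupling,
$$|S\cap\tilde S|\le|S\setminus V_0|+|\tilde S\cap V_0| .$$
By (9), this is at most $2\sigma L$ with probability $1-o(1)$. The intersection always has size at most $100L$, so $\mathrm{ov}(\mu_G,\nu_G)\le3\sigma L$. Lemma 2.1 gives
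$$W_2(\mu_G,\nu_G)^2\ge2-4\sqrt{3\sigma}\ge2-\varepsilon .$$
The theorem follows with $c=\sigma^2/2$. ∎

## References

[AIM14] S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. CCC, 2014.

[AL20] V. L. Alev, L. C. Lau. Improved analysis of higher order random walks and applications. STOC, 2020.

[BKRW17] M. Braverman, Y. K. Ko, A. Rubinstein, O. Weinstein. ETH hardness for densest-$k$-subgraph with perfect completeness. SODA, 2017.

[BRS11] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS, 2011.

[BS92] P. Berman, G. Schnitger. On the complexity of approximating the independent set problem. *Information and Computation*, 1992.

[BS95] A. Blum, J. Spencer. Coloring random and semi-random $k$-colorable graphs. *J. Algorithms*, 1995.

[CCC+25] X. Chen, Z. Chen, Z. Chen, Y. Yin, X. Zhang. Rapid mixing on random regular graphs beyond uniqueness. arXiv:2504.03406.

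[CD18] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.

[CMZ23] Z. Chen, E. Mossel, I. Zadik. Almost-linear planted cliques elude the Metropolis process. SODA, 2023. arXiv:2204.01911.

[Din07] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.

[Din16] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC, 2016.

[EAMS22] A. El Alaoui, A. Montanari, M. Sellke. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. FOCS, 2022.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[Jer92] M. Jerrum. Large cliques elude the Metropolis process. *Random Structures & Algorithms*, 1992.

[JKR19] V. Jain, F. Koehler, A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. STOC, 2019.

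[KW82] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.

[Man17] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. STOC, 2017.

[MP13] B. Manthey, K. Plociennik. Approximating independent set in perturbed graphs. *Discrete Appl. Math.*, 2013.

[MR17] P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP, 2017.

[MS25] E. Ma, T. Schramm. Polynomial-time sampling despite disorder chaos. arXiv preprint, August 2025.

[NR26] Sampling independent sets on random regular graphs throughout non-reconstruction. arXiv:2612.25081.

[Opp18] I. Oppenheim. Local spectral expansion approach to high dimensional expanders, Part I. *Discrete Comput. Geom.*, 2018.

[PY91] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.

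[Sch26] L. Schiller. Glauber dynamics for antiferromagnetic spin systems on $G(n,d/n)$: rapid mixing up to uniqueness for colorings and beyond uniqueness for Potts and hard-core. arXiv:2611.12444.

[SJ89] A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 1989.

[ST04] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
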